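# Robust Approximate Manifold Regularization: Optimal Confidence Bounds at Nyström Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström subsampling and preconditioned conjugate gradients make graph-based semi-supervised regression scalable. With $m$ labels, the known guarantee is an excess risk of order $\log^2(1/\eta)/\sqrt m$ with probability $1-\eta$. It requires bounded, uncorrupted labels, and its cost grows with $\log(1/\eta)$. We give an algorithm whose excess risk is of order $1/\sqrt m+(\log(1/\eta)+o)/m$, plus the graph penalty of the target. Labels need only a bounded conditional second moment, and an adversary may replace $o$ labeled examples. For every $\eta$ and $o$, the predictor has at most $\sqrt m$ centers, and training with a normalized graph of $|E|$ edges takes $\widetilde{\mathcal O}(m^{3/2}+|E|)$ time. Lower bounds show that the rate and the number of centers are optimal.

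## 1 Introduction

Manifold regularization [Belkin *et al.*, 2006] learns from $m$ labeled points and a similarity graph on $n\ge m$ points. Its least squares form, LapRLS, costs $\mathcal O(n^3)$ time when solved directly. Li *et al.* [2019] extended FALKON [Rudi *et al.*, 2017] to this problem. Their main theorem assumes bounded labels and large $m$. It states that $\mathcal O(\sqrt m\log(n/\eta))$ uniform Nyström centers and $\mathcal O(\log m)$ iterations of preconditioned conjugate gradients (PCG) give excess risk $\mathcal O(\log^2(1/\eta)/\sqrt m)$ with probability $1-\eta$.

Two obstacles limit this guarantee. (1) *Sampled centers are unreliable.* Sampling can miss a small region of the input space. We show that risk $\mathcal O(1/\sqrt m)$ then requires $\Omega(\sqrt m\log(1/\eta))$ centers, even with leverage scores. (2) *Averaged labels are unreliable.* The right-hand side of the linear system is an empirical mean. It concentrates poorly under heavy tails, and one outlier can ruin it.

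This paper removes both obstacles. We select centers by a tournament, in which every candidate is drawn and tested without a new matrix factorization. We then estimate the right-hand side robustly in the coordinates given by the preconditioner. The rate $\mathcal O(1/\sqrt m)$ now holds with probability $1-e^{-\sqrt m}$, under a second-moment condition, with $\sqrt m$ outliers and at most $\sqrt m$ centers. Training takes $\widetilde{\mathcal O}(m^{3/2}+|E|)$ time. At this confidence level the earlier bound is vacuous, and independent sampling needs $\Omega(m)$ centers.

## 2 Related Work

Optimal rates for Nyström regression were established by Rudi *et al.* [2015; 2017]. Extensions cover manifold penalties [Rastogi and Sampath, 2017; Cabannes *et al.*, 2021], targets outside the hypothesis space [Li *et al.*, 2023] and spectral algorithms [Wang and Wang, 2026]. Leverage scores reduce the number of centers [Musco and Musco, 2017; Rudi *et al.*, 2018] but keep the factor $\log(1/\eta)$.

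Additive confidence terms are classical for exact risk minimization with bounded labels [Bartlett *et al.*, 2005]. Under heavy tails, the bounds for kernel least squares [Mollenhauer *et al.*, 2025] and random features [Wang, 2026] contain terms polynomial in $1/\eta$. Li and Neykov [2026] characterize minimax rates under heavy tails and corruption through metric entropy. Our contribution is to attain the optimal dependence on $m$, $\eta$ and $o$ at Nyström cost.

Several ingredients are borrowed. Robust estimation of the right-hand side, with known covariance, appears in [Mourtada *et al.*, 2021]. Sub-Gaussian mean estimation is due to Lugosi and Mendelson [2019], with a fast algorithm by Depersin and Lecué [2022]. Our filter adapts [Diakonikolas *et al.*, 2016; 2022; Dong *et al.*, 2019]. Our tournament uses successive halving [Karnin *et al.*, 2013] to implement the amplification idea of Grossman and Moshkovitz [2016]. Our candidates use a decreasing ridge parameter [Rudi *et al.*, 2018], repeated halving [Cohen *et al.*, 2015] and diagonal estimation [Bekas *et al.*, 2007]. The usual way to boost a spectral sketch factorizes every candidate [Woodruff, 2014], which is too slow here.

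## 3 Preliminaries

### 3.1 Problem Definition

We draw $m$ labeled pairs independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, and $n-m$ unlabeled points from its marginal. An adversary inspects this *clean* sample and replaces at most $o$ labeled pairs by arbitrary pairs. It does not see the learner's random bits. The learner observes $(\mathbf x_i,y_i)_{i\le m}$ and $(\mathbf x_i)_{m<i\le n}$. The setting of Li *et al.* [2019] is $o=0$.

Let $K$ be a Mercer kernel with separable RKHS $\mathcal H$. Write $\phi_{\mathbf x}=K(\mathbf x,\cdot)$ and $C=\mathbb E[\phi_{\mathbf x}\otimes\phi_{\mathbf x}]$. For a positive operator $X$, put $X_\lambda=X+\lambda I$ and $\|f\|_X^2=\langle f,Xf\rangle$.

The letter $c$ and the symbol $\lesssim$ denote absolute constants, and $\widetilde{\mathcal O}$ hides polylogarithmic factors. Real arithmetic operations and kernel evaluations have unit cost.

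### 3.2 Manifold Regularization

We are given any graph on the observed points, with edge set $E$, weights $W_{ij}\ge0$ and Laplacian $\mathbf L$. LapRLS minimizes

$$\frac1m\sum_{i=1}^m(f(\mathbf x_i)-y_i)^2+\lambda\|f\|^2+\lambda_I\mathbf f^T\mathbf L\mathbf f,\qquad \mathbf f=(f(\mathbf x_i))_{i\le n}.$$

The minimizer solves $A_\lambda f=\frac1m\sum_iy_i\phi_{\mathbf x_i}$, where $A=\widehat C+G$ and

$$\widehat C=\frac1m\sum_{i=1}^m\phi_{\mathbf x_i}\otimes\phi_{\mathbf x_i},\qquad G=\lambda_I\sum_{\{i,j\}\in E}W_{ij}(\phi_{\mathbf x_i}-\phi_{\mathbf x_j})^{\otimes2}.$$

Both operators have the form $\sum_ia_i\otimes a_i$. We call the $a_i$ *atoms*. An inner product of two atoms takes at most four kernel evaluations.

**Definition 1 (Core).** *A $\lambda$-core of $X=\sum_ia_i\otimes a_i$ is an operator $\widetilde X=\sum_iw_i\,a_i\otimes a_i$, with $w_i\ge0$, such that $\frac12X_\lambda\preceq\widetilde X_\lambda\preceq2X_\lambda$. Its atoms are the nonzero vectors $\sqrt{w_i}a_i$, and its size is their number.*

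## 4 Algorithm

Algorithm 1 has two main steps: (1) find a core, which supplies the centers and the preconditioner; (2) solve the Nyström system with a filtered right-hand side. An integer $\ell$ controls both confidence and robustness.

### 4.1 Nyström subsampling by a tournament

The routine $\mathtt{Core}(A,\lambda,\ell)$ applies to any sum of atoms $A$, and returns $0$ if $A=0$. Let $\tau=\operatorname{Tr}A$ and $k=2+\tau/\lambda$. Let $J$ be the least power of two above $c(\ell+\log k)$. With sufficiently large constants, set

$$\varepsilon=\frac1{40\log_2J},\quad q=\Big\lceil\frac{ck\log k}{\varepsilon^2}\Big\rceil,\quad h=\lceil\log_2(1000q)\rceil,\quad\theta=\frac{\varepsilon^2}{ch^2\log(hk)}.$$

Start from $B=0$. For $\mu=2^i\lambda$, with $i=\lceil\log_2k\rceil-1,\dots,0$, run one stage and replace $B$ by its winner.

Within a stage, write $B=VV^*$, where $V$ lists the $s$ atoms of $B$, and put $\Psi=B_{2\mu}^{-1/2}$. For a list $U$ of atoms, the Woodbury identity gives

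$$Z(U):=U^*\Psi^2U=\frac1{2\mu}\Big(U^*U-U^*V(V^*V+2\mu I)^{-1}V^*U\Big).\tag{1}$$

One $\mathcal O(s^3)$ factorization therefore serves the whole stage. After it, multiplying a vector by $Z(U)$ costs $\mathcal O((|U|+s)^2)$. A stage uses four operations.

**Draw.** Sample $q$ atoms independently with probabilities $\|a_i\|^2/\tau$, and rescale each to squared norm $\tau/q$. Then repeat the following $h$ times.

- Split the unfrozen atoms into groups $U$ of size $\max(s,1)$, the last possibly smaller.
- Estimate each $Z(U)_{ii}$ by averaging $g_i(Z(U)g)_i$ over $\lceil c\theta^{-2}\log(qh)\rceil$ random sign vectors $g$.
- Permanently freeze the atoms whose estimates exceed $2\theta$. For every other unfrozen atom, toss a fair coin and either delete it or multiply it by $\sqrt2$.

Return the sum of $a\otimes a$ over the remaining atoms.

**Cap.** Make $J$ pilot draws and record the $\lceil0.98J\rceil$-th smallest size. Any later draw that exceeds this size is replaced by $0$.

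**Test $X$.** Make a fresh draw $Y$. Let $U$ list the atoms of $X$ and $Y$, and put $Z=Z(U)$. Let $\Lambda$ be the diagonal sign matrix with $X-Y=U\Lambda U^*$. For a standard Gaussian vector $g$ and $p=\lceil c\varepsilon^{-1}\log q\rceil$, compute $g'=(\Lambda Z)^pg$. Return

$$\min\big\{1,\ (g'^TZg'/g^TZg)^{1/(2p)}\big\},\qquad 0/0:=0.$$

**Halve.** Draw $J$ candidates. In round $j=1,\dots,\log_2J$, score each survivor by the median of $64\cdot2^j+1$ tests, and keep the half with the smallest scores. The last survivor wins.

### 4.2 Solving the linear system by preconditioning

Let $\widetilde C$ and $\widetilde G$ be $\lambda/2$-cores of $\widehat C$ and $G$. Then $\widetilde A=\widetilde C+\widetilde G$ is a $\lambda$-core of $A$. Write $\widetilde A=UU^*$. The Nyström space is $\mathcal H_s=\operatorname{range}(U)$, and the preconditioner is

$$\mathbf P=U^*\widetilde A_\lambda U=(U^*U)^2+\lambda U^*U.$$

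Pivoted Cholesky factorization gives a matrix $\mathbf S$ with $\operatorname{rank}\mathbf P$ columns and $\mathbf S^T\mathbf P\mathbf S=I$. The map $T=U\mathbf S$ has range $\mathcal H_s$, and

$$\mathbf H:=T^*A_\lambda T\quad\text{satisfies}\quad\tfrac12I\preceq\mathbf H\preceq2I.\tag{2}$$

The right-hand side is computed by $\mathtt{Filter}$, which acts on points $\xi_1,\dots,\xi_\ell\in\mathbb R^s$. Give weight $w_j=1$ to the $\lceil0.95\ell\rceil$ points nearest to the coordinatewise median, and weight $0$ to the rest. Let $\nu_w$ be the weighted mean, let $\Sigma_w=\sum_jw_j(\xi_j-\nu_w)^{\otimes2}$, and put $p=\lceil\log_2(2s)\rceil$. Repeat the update

$$\tau_j=\frac{\|\xi_j-\nu_w\|^2_{\Sigma_w^p}}{\operatorname{Tr}\Sigma_w^p},\qquad w_j\leftarrow w_j(1-\beta\tau_j)_+ .\tag{3}$$

Here $\beta$ is chosen so that $\sum_jw_j\tau_j$ falls to one third of its value. This equation is piecewise linear in $\beta$ and is solved by sorting. Stop when $\Sigma_w=0$, when the next update would leave total weight below $0.85\ell$, or after $c\log^2(2\ell s)$ rounds. Return $\nu_w$.

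---

**Algorithm 1** Robust Nyström-PCG

**Input:** data, graph, $\lambda$, $\lambda_I$, $\ell$, $t$. If $\ell>m$, return $0$.

1. Compute $\widetilde C=\mathtt{Core}(\widehat C,\lambda/2,\ell)$ and $\widetilde G=\mathtt{Core}(G,\lambda/2,\ell)$. Form $T$.
2. *(Thinning.)* Replace $G$ by $\widetilde G$ in $A$.
3. Form $\ell$ consecutive blocks of $\lfloor m/\ell\rfloor$ labeled pairs. Let $Y_j$ be the mean of $y_i\phi_{\mathbf x_i}$ over block $j$. Set $\mathbf z=\mathtt{Filter}(T^*Y_1,\dots,T^*Y_\ell)$.
4. Run $t$ conjugate gradient steps on $\mathbf H\boldsymbol\alpha=\mathbf z$, starting from zero. Set $f_t=T\boldsymbol\alpha_t$.
5. *(Pruning.)* Put $g_0=0$. For $0\le j<\lceil\kappa^2/\lambda\rceil$, find $i\le m$ maximizing $|(f_t-g_j)(\mathbf x_i)|$, and set $g_{j+1}=g_j+\kappa^{-2}(f_t-g_j)(\mathbf x_i)\phi_{\mathbf x_i}$. Here $\kappa^2$ bounds $K(\mathbf x,\mathbf x)$.

**Output:** $\widehat f=g_j$, for the $j$ at which the maximum in step 5 was smallest.

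---

Step 5 is the relaxation method of Motzkin and Schoenberg [1954].

### 4.3 Complexity Analysis

Suppose that $\sqrt m\le\ell\le m$, $\lambda\ge\kappa^2\ell/m$ and $\operatorname{Tr}G\le\kappa^2$. Both calls to $\mathtt{Core}$ then have $k\lesssim m/\ell$.

**Time complexity.** By Theorem 3 below, step 1 always returns $s=\widetilde{\mathcal O}(m/\ell)$ atoms in $\widetilde{\mathcal O}(m+|E|+\ell k^2+k^3)$ time. Step 3 costs $\widetilde{\mathcal O}(ms+\ell s^2+s^3)$. Each iteration of step 4 costs $\mathcal O(ms+s^2)$, and step 5 costs $\mathcal O(ms+m^2/\ell)$. For $t=\mathcal O(\log m)$, the total is $\widetilde{\mathcal O}(m^{3/2}+|E|)$. As in [Li *et al.*, 2019], graph construction is not counted.

**Space complexity.** Kernel entries are recomputed when needed. The memory used is $\widetilde{\mathcal O}(m+|E|+\ell k+k^2)=\widetilde{\mathcal O}(m+|E|)$.

## 5 Theoretical Result

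Let $\mathcal E(f)=\int(f(\mathbf x)-y)^2d\rho$.

**Assumption 1 (Basic assumptions).** *(1) $K(\mathbf x,\mathbf x)\le\kappa^2$ for all $\mathbf x$. (2) Some $f_{\mathcal H}\in\mathcal H$ minimizes $\mathcal E$ over $\mathcal H$. (3) $\mathbb E[y^2\mid\mathbf x]\le b^2$ almost surely.*

Conditions (1) and (2) are those of Li *et al.* [2019], and (3) replaces their condition $|y|\le b$. The regression function need not belong to $\mathcal H$. Put

$$u=\log(e/\eta),\qquad M=b+\kappa\|f_{\mathcal H}\|,\qquad \mathcal G=\langle f_{\mathcal H},Gf_{\mathcal H}\rangle=\lambda_I\mathbf f_{\mathcal H}^T\mathbf L\mathbf f_{\mathcal H}.$$

**Theorem 1.** *There are absolute constants $c_0,c_1\ge1$ with the following property. Let $m\ge1$, $o\ge0$ and $\eta\in(0,1)$, and let the graph and $\lambda_I\ge0$ be arbitrary. Under Assumption 1, run Algorithm 1 with*

$$\ell=\lceil\sqrt m+c_1(u+o)\rceil,\qquad\lambda=3c_1\kappa^2\ell/m,\qquad t=\lceil\tfrac12\log m\rceil.$$

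*Then $\widehat f$ has at most $m/\ell\le\sqrt m$ centers, and with probability at least $1-\eta$,*

$$\mathcal E(\widehat f)-\mathcal E(f_{\mathcal H})\le c_0M^2\left(\frac1{\sqrt m}+\frac{\log(e/\eta)+o}{m}\right)+c_0\,\mathcal G.\tag{4}$$

*If $\operatorname{Tr}G\le\kappa^2$, the algorithm always uses $\widetilde{\mathcal O}(m^{3/2}+|E|)$ time and $\widetilde{\mathcal O}(m+|E|)$ space. The hidden factors are powers of $\log n$ and do not depend on $\eta$ or $o$.*

**Remark 1.** The condition $\operatorname{Tr}G\le\kappa^2$ holds whenever $\lambda_I\operatorname{Tr}\mathbf L\le1/2$. For fixed $\eta$, the proof in [Li *et al.*, 2019] takes $\|G\|=\mathcal O(m^{-3/4})$. In that regime $\mathcal G$ is negligible. Moreover, $\widetilde G=0$ is then a valid core for large $m$, so our cost bounds apply there too.

The confidence level and the number of outliers need not be known.

**Corollary 1.** *Suppose that a bound $\bar M\ge M$ is known, $\mathcal G\le\bar M^2/\sqrt m$ and $\operatorname{Tr}G\le\kappa^2$. Then one estimator, independent of $\eta$ and $o$, satisfies (4) for all $\eta$ and $o$, with $M$ replaced by $c\bar M$. It has at most $\sqrt m$ centers and the same cost bounds.*

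The next theorem shows what cannot be improved. Part (a) uses standard testing arguments.

**Theorem 2 (Lower bounds).** *Let $K(x,x')=(1-|x-x'|)_+$ on $\mathbb R$. Consider distributions with $|y|\le1$ and $\|f_{\mathcal H}\|\le1$, and any number of unlabeled points.*

*(a) For $\eta\le1/8$ and any estimator, some distribution and adversary force excess risk at least $c^{-1}\min\{1,m^{-1/2}+(u+o)/m\}$ with probability greater than $\eta$.*

*(b) For each $s\ge1$, some distribution forces excess risk at least $1/(4s)$ on every kernel expansion over $s$ sample points.*

*(c) Let $\epsilon\le1/4$. Suppose that $s$ centers are sampled uniformly, or independently with probabilities that depend only on the inputs. If for every distribution their span contains a function of excess risk at most $\epsilon$ with probability $1-\eta$, then $s\ge\log(1/\eta)/(8\epsilon)$.*

Theorem 4 in Section 8 gives faster rates under regularity and capacity conditions. It also quantifies the variance reduction due to the graph.

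## 6 Compared methods

Table 1 compares the guarantees. By Theorem 2(c), sharper analysis cannot give the sampling methods both our risk and our number of centers.

| Estimator | Labels | Excess risk | Centers | Time |
|---|---|---|---|---|
| RLS [Caponnetto and De Vito, 2007] | sub-exponential, $o=0$ | $u^2/\sqrt m$ | $m$ | $m^3$ |
| FALKON [Rudi *et al.*, 2017] | bounded, $o=0$ | $u^2/\sqrt m$ | $\sqrt m(u+\log m)$ | $m^{3/2}u^3$ |
| Nyström-PCG [Li *et al.*, 2019] | bounded, $o=0$ | $u^2/\sqrt m$ | $\sqrt m(u+\log n)$ | $n\sqrt m\,u+m^{3/2}u^3$ |
| Algorithm 1 | second moment, any $o$ | $1/\sqrt m+(u+o)/m$ | $\sqrt m$ | $n+m^{3/2}$ |

Table 1: Orders of the guarantees for a graph with $\mathcal O(n)$ edges and negligible $\mathcal G$, where $u=\log(e/\eta)$. The time column omits powers of $\log n$.

## 7 Conclusion

Approximate manifold regularization can attain the minimax dependence on sample size, confidence and contamination in $\widetilde{\mathcal O}(m^{3/2}+|E|)$ time. A conditional second moment of the labels suffices. The result is theoretical: the constants and the logarithmic factors in the running time are larger than those of uniform Nyström-PCG, and we report no experiments.

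## 8 Proof

We analyze the tournament and the filter, derive a general excess risk bound, and then specialize it to Theorem 1. Besides textbook inequalities, we use three known results.

**Fact 1** (Operator Bernstein inequality [Hsu *et al.*, 2012; Minsker, 2017]). *Let $X_i$ be independent positive finite-rank operators with $\|X_i\|\le\theta$. Suppose that $\Sigma=\sum_i\mathbb EX_i$ has norm at most $3$ and trace at most $d$, where $d\ge1$. For $\delta\in(0,1]$,*
$$\Pr\Big(\Big\|\sum_iX_i-\Sigma\Big\|>\delta\Big)\le cd\,e^{-\delta^2/(c\theta)}.$$

**Fact 2** [Bousquet, 2002]. *Let $\zeta_1,\dots,\zeta_m$ be i.i.d. centered vectors in a separable Hilbert space, with covariance $\Sigma$ and $\|\zeta_i\|\le a$. With probability at least $1-e^{-x}$,*
$$\Big\|\frac1m\sum_i\zeta_i\Big\|\lesssim\sqrt{\frac{\operatorname{Tr}\Sigma+x\|\Sigma\|}m}+\frac{ax}m.$$

**Fact 3** (Pietsch factorization; see [Tropp, 2009]). *For vectors $\xi_1,\dots,\xi_\ell$, put $\omega=\sup_{\|v\|\le1}\sum_j|\langle\xi_j,v\rangle|$. There is a probability vector $\pi$ such that $\sum_j\xi_j^{\otimes2}/\pi_j\preceq2\omega^2I$.*

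### 8.1 The tournament

**Theorem 3 (Cores with exponentially small failure probability).** *Let $A$ have $N$ atoms, and put $D=1+\operatorname{Tr}(AA_\lambda^{-1})\le k$. With probability at least $1-e^{-\ell}$, $\mathtt{Core}(A,\lambda,\ell)$ returns a $\lambda$-core of size $\widetilde{\mathcal O}(D)$ in time $\widetilde{\mathcal O}(N+\ell kD+D^3)$.*

*In every outcome, the size is $\widetilde{\mathcal O}(k)$, the time is $\widetilde{\mathcal O}(N+\ell k^2+k^3)$ and the space is $\widetilde{\mathcal O}(N+\ell k+k^2)$. The hidden factors are powers of $\log(Nk\ell)$.*

*Proof.* In the first stage $2\mu\ge\tau$, so $B=0$ is a $2\mu$-core. Suppose inductively that $B$ is a $2\mu$-core, and write $|X|_\Psi=\|\Psi X\Psi\|$. Then

$$|A|_\Psi\le2,\qquad\operatorname{Tr}(\Psi A\Psi)\le2D,\qquad B_{2\mu}\preceq4A_\mu.$$

By the last inequality, any draw $X$ with $|X-A|_\Psi\le1/8$ is a $\mu$-core. We show that the winner satisfies this bound.

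*Draws.* We claim that an uncapped draw has $|X-A|_\Psi\le\varepsilon$ and size at most $2000D/\theta$, with probability at least $0.99$. Let $X_0,\dots,X_h$ be its successive operators. We consider five requirements, bounding the failure probability in each round given that no earlier failure has occurred.

1. We have $|X_0-A|_\Psi\le\varepsilon/2$. Each initial atom has $\|\Psi a\|^2\le k/q$, so by Fact 1 this fails with probability at most $0.001$.
2. We have $\operatorname{Tr}(\Psi X_j\Psi)\le2000D$ for all $j$. These traces form a nonnegative martingale of mean at most $2D$, so this fails with probability at most $0.001$.
3. Every estimate of $Z(U)_{ii}=\|\Psi a_i\|^2$ has error at most $\theta$. Before any failure, $\|Z(U)\|\le|X_j|_\Psi\le3$. Thus $g_i(Zg)_i-Z_{ii}$ is a sum of random signs whose squared coefficients total at most $9$. Hoeffding's inequality bounds the total failure probability by $0.001$.
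4. We have $|X_{j+1}-X_j|_\Psi\le\varepsilon/(2h)$ for all $j$. An atom whose coin is tossed has $\|\Psi a\|^2\le3\theta$. Fact 1, with summands of norm at most $6\theta$, bounds the total failure probability by $0.001$.
5. No atom survives $h$ coin tosses. This fails with probability at most $q2^{-h}\le0.001$.

Requirements 1 and 4 give the accuracy. By 3 and 5, every remaining atom is frozen and has $\|\Psi a\|^2>\theta$. Requirement 2 then gives the size bound.

*The cap.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the pilot sizes is uniformly within $0.01$ of the true one, except with probability $2e^{-J/5000}$. On this event the cap is at most $2000D/\theta$, and a fresh draw exceeds it with probability at most $0.03$. Hence a capped draw has $|X-A|_\Psi\le\varepsilon$ with probability at least $0.96$.

*Tests.* Fix draws $X$ and $Y$. Put $F=\Psi(X-Y)\Psi$, $\delta=\|F\|$ and $v=\Psi Ug$. The test returns $\min(1,\widehat\delta)$, where

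$$\widehat\delta=(\|F^pv\|/\|v\|)^{1/p}\le\delta.$$

The Gaussian vector $v$ has covariance $\Psi(X+Y)\Psi$, whose trace is always at most $2^{h+1}k$. Let $w$ be a unit eigenvector of $F$ with eigenvalue $\pm\delta$. Since $X,Y\succeq0$, the variance of $\langle w,v\rangle$ is at least $\delta$. With probability at least $0.96$, therefore,

$$\langle w,v\rangle^2\ge\delta/1600\quad\text{and}\quad\|v\|^2\le50\cdot2^{h+1}k.$$

On this event $\widehat\delta\ge\delta\,(\delta/(c2^hk))^{1/(2p)}$, which is at least $(1-\varepsilon)\delta$ when $\delta\ge\varepsilon$. The output is thus within $\varepsilon$ of $\min(1,\delta)$. The same holds trivially when $\delta<\varepsilon$. Averaging over $Y$, a test estimates

$$\Delta(X):=\min(1,|X-A|_\Psi)$$

to within $2\varepsilon$ with probability at least $0.92>3/4$.

*Halving.* We show that after round $j$, at least three quarters of the survivors have $\Delta\le(1+4j)\varepsilon$. For $j=0$, Hoeffding's inequality gives this except with probability $e^{-J/12}$.

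Round $j$ starts with $J_j=J/2^{j-1}$ survivors. Call a score *wrong* if its error exceeds $2\varepsilon$. Given the past, scores are wrong independently, each with probability at most $e^{-8\cdot2^j}$. More than $J_j/8$ are wrong with probability at most

$$2^{J_j}e^{-2^jJ_j}\le e^{-J}.$$

Otherwise, at least $5J_j/8$ survivors score at most $(4j-1)\varepsilon$, and so does every retained candidate. Retained candidates with correct scores have $\Delta\le(1+4j)\varepsilon$. Those with wrong scores make up at most a quarter of the retained half. This completes the induction.

After the last round there is one survivor. It has $\Delta\le5\varepsilon\log_2J=1/8$, as required.

*Totals.* A stage fails with probability at most $ce^{-J/c}$. There are $\lceil\log_2k\rceil$ stages, so the total failure probability is at most $e^{-\ell}$. Sampling needs $\mathcal O(N)$ preprocessing. Each stage makes one factorization and $\mathcal O(J\log J)$ draws and tests. When all stages succeed, all caps are $\widetilde{\mathcal O}(D)$, and (1) shows that a draw or test costs $\widetilde{\mathcal O}(kD)$. In every outcome all sizes are at most $q=\widetilde{\mathcal O}(k)$, which gives the unconditional bounds. □

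### 8.2 The filter

The next two lemmas are versions of known results on robust means [Diakonikolas *et al.*, 2020; Dong *et al.*, 2019]. We prove them in a form that allows $T$ to depend on the data.

**Lemma 1.** *Let $\xi_1,\dots,\xi_\ell$ be i.i.d. centered vectors in $\mathcal H$ with covariance $\Sigma$. With probability at least $1-e^{-\ell/5000}$, some set $\mathcal I$ of at least $0.97\ell$ indices satisfies*
$$\sum_{j\in\mathcal I}\xi_j^{\otimes2}\preceq c(\operatorname{Tr}\Sigma+\ell\|\Sigma\|)I.$$

*Proof.* For $\omega$ as in Fact 3, symmetrization and contraction give

$$\mathbb E\omega\le\omega_0:=2\sqrt{\ell\operatorname{Tr}\Sigma}+\ell\sqrt{\|\Sigma\|}.$$

Let $Z$ be the least number of vectors whose deletion leaves $\sum_j\xi_j^{\otimes2}\preceq2\cdot10^6(\omega_0^2/\ell)I$. With probability at least $0.99$ we have $\omega\le100\omega_0$. Deleting the indices with $\pi_j>100/\ell$ then shows that $Z\le0.01\ell$. Hence $\mathbb EZ\le0.02\ell$. Changing one vector changes $Z$ by at most one, so McDiarmid's inequality gives $\Pr(Z>0.03\ell)\le e^{-\ell/5000}$. □

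**Lemma 2.** *Let $\xi_1,\dots,\xi_\ell\in\mathbb R^s$. Suppose that $|\mathcal I|\ge0.95\ell$ and $\sum_{j\in\mathcal I}(\xi_j-\nu)^{\otimes2}\preceq\ell\sigma^2I$. Then $\mathtt{Filter}$ returns a point within $12\sigma$ of $\nu$. It always takes $\widetilde{\mathcal O}(\ell s^2+s^3)$ time.*

*Proof.* In each coordinate, at least $0.7\ell$ points lie within $2\sigma$ of $\nu$. The coordinatewise median is therefore within $2\sigma\sqrt s$ of $\nu$. Every point of $\mathcal I$ is within $\sigma\sqrt\ell$ of $\nu$, so initially

$$\operatorname{Tr}\Sigma_w\le\ell\sigma^2(\sqrt\ell+2\sqrt s)^2.\tag{5}$$

Let an update change $\Sigma=\Sigma_w$ to $\Sigma'$. Scatter is smallest about the mean, so $\Sigma'\preceq\Sigma$ and $\operatorname{Tr}(\Sigma'\Sigma^p)\le\frac13\operatorname{Tr}\Sigma^{p+1}$. For each unit eigenvector $v$ of $\Sigma'$, Jensen's inequality gives $v^T\Sigma^pv\ge(v^T\Sigma v)^p\ge(v^T\Sigma'v)^p$. It follows that

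$$\operatorname{Tr}\Sigma'^{\,p+1}\le\tfrac13\operatorname{Tr}\Sigma^{p+1}.\tag{6}$$

Consider a round with $\|\Sigma\|>48\ell\sigma^2$. By Hölder's inequality,

$$F:=\sum_jw_j\tau_j=\frac{\operatorname{Tr}\Sigma^{p+1}}{\operatorname{Tr}\Sigma^p}\ge s^{-1/(p+1)}\|\Sigma\|>24\ell\sigma^2.$$

Let $a\ge0.8\ell$ and $a'\le0.05\ell$ be the total weights inside and outside $\mathcal I$, and let $\bar\nu$ be the weighted mean on $\mathcal I$. We have $a(\bar\nu-\nu_w)=-\sum_{j\notin\mathcal I}w_j(\xi_j-\nu_w)$. Cauchy–Schwarz gives $a(\bar\nu-\nu_w)^{\otimes2}\preceq(a'/a)\Sigma$, and hence

$$\sum_{j\in\mathcal I}w_j(\xi_j-\nu_w)^{\otimes2}\preceq\ell\sigma^2I+\frac\Sigma{16},\qquad\sum_{j\in\mathcal I}w_j\tau_j\le\frac F6.$$

Update (3) thus removes weight at most $\beta F/6$ from $\mathcal I$. It removes at least $\beta F/3$ in total, because $\min(1,x)\ge x(1-x)_+$. At least half of the removed weight therefore lies outside $\mathcal I$.

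Since $\Sigma_w$ decreases, such rounds form an initial segment of the run. Together they remove weight at most $0.1\ell$, so the stopping rule on total weight cannot apply during them. By (5) and (6), there are at most $c\log^2(2\ell s)$ of them. Hence $\|\Sigma_w\|\le48\ell\sigma^2$ at termination. For every unit vector $v$,

$$0.8\ell\langle\nu_w-\nu,v\rangle^2\le2\sum_{j\in\mathcal I}w_j\big(\langle\xi_j-\nu,v\rangle^2+\langle\xi_j-\nu_w,v\rangle^2\big)\le98\ell\sigma^2.$$

This proves the error bound. Each round costs $\widetilde{\mathcal O}(\ell s^2+s^3)$. □

### 8.3 Excess risk bounds

**Definition 2 (Effective dimensions).** *Put $\mathcal N(\lambda)=\operatorname{Tr}(CC_\lambda^{-1})$. Let $G_0$ be an operator independent of the clean labeled sample, with $0\preceq G_0\preceq G$. Put*
$$Q=C+G_0+\lambda I,\qquad d_G=\operatorname{Tr}(CQ^{-1})\le\mathcal N(\lambda)\le\kappa^2/\lambda.$$

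The choice $G_0=0$ is always allowed. For a graph built from the unlabeled points alone, one may take $G_0=G$. Then $d_G$ is the effective dimension of the deformed kernel of Sindhwani *et al.* [2005], and it decreases as $\lambda_I$ grows.

**Assumption 2 (Regularity assumption).** *For some $r\in[1/2,1]$, $f_{\mathcal H}=C^{r-1/2}g$ with $\|g\|\le R$.*

This always holds with $r=1/2$ and $R=\|f_{\mathcal H}\|$.

**Theorem 4 (General excess risk bound).** *Under Assumptions 1 and 2, let*
$$c_1(u+o)\le\ell\le m,\qquad\lambda\ge c_1\kappa^2(\ell+\log m)/m,\qquad t=\lceil\tfrac12\log m\rceil.$$
*Run Algorithm 1 without steps 2 and 5. With probability at least $1-\eta$, we have $C_\lambda\preceq2\widehat C_\lambda$ and*

$$\mathcal E(f_t)-\mathcal E(f_{\mathcal H})\le2\|f_t-f_{\mathcal H}\|^2_{A_\lambda}\lesssim R^2\lambda^{2r}+M^2\frac{d_G+\ell}m+\mathcal G.\tag{7}$$

*On the same event, $f_t$ has $\widetilde{\mathcal O}(D)$ centers, where $D=1+\mathcal N(\lambda)+\operatorname{Tr}(GG_\lambda^{-1})$. If $\operatorname{Tr}G\le\kappa^2$, the time is $\widetilde{\mathcal O}(|E|+nD+D^3)$.*

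**Remark 2.** Suppose that $\mathcal N(\lambda)=\mathcal O(\lambda^{-\gamma})$ with $\gamma\in(0,1]$. Take $\ell\asymp u+o$, $\lambda\asymp m^{-1/(2r+\gamma)}+(\ell/m)^{1/(2r)}$ and $\operatorname{Tr}G\le\min(\kappa^2,\lambda^{2r})$. The excess risk is then $\mathcal O(m^{-2r/(2r+\gamma)}+(u+o)/m)$, with $\widetilde{\mathcal O}(m^{\gamma/(2r+\gamma)})$ centers regardless of $\eta$ and $o$.

*Proof.* Optimality of $f_{\mathcal H}$ gives $\mathbb E[y\phi_{\mathbf x}]=Cf_{\mathcal H}$ and $\|f_{\mathcal H}\|_C\le b$. It also gives $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_C^2$ for $f\in\mathcal H$.

Condition on $G_0$, and let $C^\circ$ be the clean version of $\widehat C$. Each event below fails with probability at most $ce^{-\ell/c}$, as does each call to $\mathtt{Core}$. For large $c_1$, these probabilities total at most $\eta$.

*Covariance.* Apply Fact 1 to the clean summands $(C_\lambda^{-1/2}\phi_{\mathbf x_i})^{\otimes2}/m$, with $\theta=\kappa^2/(\lambda m)$ and $d=m$. It gives $C^\circ_\lambda\succeq\frac34C_\lambda$. Since $\|\widehat C-C^\circ\|\le\kappa^2o/m\le\lambda/4$,

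$$C_\lambda\preceq2\widehat C_\lambda,\qquad Q\preceq2A_\lambda.\tag{8}$$

This proves the first inequality of (7).

Next apply Fact 2, with $x=\ell$, to the clean vectors $Q^{-1/2}(f_{\mathcal H}(\mathbf x_i)\phi_{\mathbf x_i}-Cf_{\mathcal H})$. Their norms are at most $2M\kappa/\sqrt\lambda$, and their covariance is at most $M^2Q^{-1/2}CQ^{-1/2}$. Corruption moves their mean by at most $2oM\kappa/(m\sqrt\lambda)$. Using $o\le\ell\le\lambda m/\kappa^2$, we obtain

$$\|(\widehat C-C)f_{\mathcal H}\|^2_{Q^{-1}}\lesssim M^2(d_G+\ell)/m.\tag{9}$$

*Right-hand side.* Before corruption, the vectors $Q^{-1/2}(Y_j-Cf_{\mathcal H})$ are i.i.d. and centered. Their covariance is at most $(2\ell b^2/m)Q^{-1/2}CQ^{-1/2}$. Apply Lemma 1 and discard the at most $o\le0.02\ell$ corrupted blocks. At least $0.95\ell$ blocks remain.

By (2) and (8), $\|T^*Q^{1/2}\|^2\le4$. So the points $T^*Y_j$ satisfy the hypothesis of Lemma 2, however $T$ depends on the data, with $\nu=T^*Cf_{\mathcal H}$ and $\sigma^2\lesssim b^2(d_G+\ell)/m$. Thus

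$$\|\mathbf z-T^*Cf_{\mathcal H}\|^2\lesssim b^2(d_G+\ell)/m.\tag{10}$$

*Nyström error.* This step follows Rudi *et al.* [2015]. Let $\Pi$ be the orthogonal projection onto $\mathcal H_s^\perp$. A unit vector $v\in\mathcal H_s^\perp$ has $\widetilde Av=0$, so $\|v\|^2_{A_\lambda}\le2\lambda$ and $\langle v,Cv\rangle\le4\lambda$. Jensen's inequality gives $\langle v,C^{2r-1}v\rangle\le(4\lambda)^{2r-1}$. Hence $\|\Pi f_{\mathcal H}\|^2\le(4\lambda)^{2r-1}R^2$.

The function $f_*=T\mathbf H^{-1}T^*A_\lambda f_{\mathcal H}$ is the $A_\lambda$-orthogonal projection of $f_{\mathcal H}$ onto $\mathcal H_s$. Therefore

$$\|f_*-f_{\mathcal H}\|^2_{A_\lambda}\le\|\Pi f_{\mathcal H}\|^2_{A_\lambda}\le8R^2\lambda^{2r}.\tag{11}$$

*Estimation error.* Let $f_\infty=T\mathbf H^{-1}\mathbf z$. Since $T\mathbf H^{-1}T^*\preceq A_\lambda^{-1}$,

$$\|f_\infty-f_*\|_{A_\lambda}\le\sqrt2\,\|\mathbf z-T^*Cf_{\mathcal H}\|+\|(C-\widehat C)f_{\mathcal H}-Gf_{\mathcal H}-\lambda f_{\mathcal H}\|_{A_\lambda^{-1}}.$$

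Because $G\preceq A_\lambda$, we have $\|Gf_{\mathcal H}\|^2_{A_\lambda^{-1}}\le\mathcal G$. By (8),

$$\|\lambda f_{\mathcal H}\|^2_{A_\lambda^{-1}}\le2\lambda^2R^2\sup_{x\ge0}\frac{x^{2r-1}}{x+\lambda}\le2R^2\lambda^{2r}.$$

Together with (8)–(11), these bounds prove (7) for $f_\infty$.

*Iteration error.* By (2), the condition number of $\mathbf H$ is at most $4$. The conjugate gradient bound gives

$$\|f_t-f_\infty\|^2_{A_\lambda}\le4\cdot9^{-t}\|\mathbf z\|^2_{\mathbf H^{-1}}\le8\|\mathbf z\|^2/m.$$

Also $\|T^*Cf_{\mathcal H}\|\le2\|f_{\mathcal H}\|_C\le2b$. By (10), the iteration error is absorbed in (7).

*Cost.* The scalar Bernstein inequality gives $\operatorname{Tr}(C^\circ C_\lambda^{-1})\le2\mathcal N(\lambda)+\kappa^2\ell/(\lambda m)$. Corruption adds at most $\kappa^2o/(\lambda m)$. By (8), $\operatorname{Tr}(\widehat C\widehat C_\lambda^{-1})\lesssim1+\mathcal N(\lambda)$. Halving $\lambda$ at most doubles an effective dimension, so Theorem 3 gives $\widetilde{\mathcal O}(D)$ atoms. Each atom uses at most two centers.

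If $\operatorname{Tr}G\le\kappa^2$, then $\ell k\lesssim m$ and $\ell D\lesssim m$. Selection and filtering cost $\widetilde{\mathcal O}(|E|+mD+D^3)$, and each iteration costs $\widetilde{\mathcal O}(|E|+nD+D^2)$. □

*Proof of Theorem 1.* We prove a slightly stronger statement. For every integer $\ell\ge\max\{\sqrt m,c_1(u+o)\}$ and $\lambda=3c_1\kappa^2\ell/m$, with probability at least $1-\eta$,

$$C\preceq2\widehat C_\lambda\qquad\text{and}\qquad\|\widehat f-f_{\mathcal H}\|^2_{\widehat C_\lambda}\le c_2(M^2\ell/m+\mathcal G),\tag{12}$$

where $c_2$ is absolute. This implies (4). If $\ell>m$, then $\widehat f=0$ and $\lambda\ge\kappa^2$, so (12) is immediate.

Suppose that $\ell\le m$. Since $\log m\le2\ell$, the conditions of Theorem 4 hold. Its proof applies with $\widetilde G$ in place of $G$, because $\widetilde A$ is also a $\lambda$-core of $\widehat C+\widetilde G$. Take $G_0=0$ and $r=1/2$. We have $d_G\le m/\ell\le\ell$ and

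$$\langle f_{\mathcal H},\widetilde Gf_{\mathcal H}\rangle\le2\mathcal G+\lambda\|f_{\mathcal H}\|^2.$$

Hence (12) holds for $f_t$.

For the pruning step, put $e_j=f_t-g_j$. Expanding the square gives

$$\|e_{j+1}\|^2\le\|e_j\|^2-\kappa^{-2}\max_{i\le m}e_j(\mathbf x_i)^2.$$

Summing over $j$ shows that the selected residual has $\max_{i\le m}e_j(\mathbf x_i)^2\le\lambda\|f_t\|^2$ and $\|e_j\|\le\|f_t\|$. Thus

$$\|f_t-\widehat f\|^2_{\widehat C_\lambda}\le2\lambda\|f_t\|^2\le4\lambda\|f_{\mathcal H}\|^2+4\|f_t-f_{\mathcal H}\|^2_{\widehat C_\lambda},$$

which proves (12) for $\widehat f$. The output has fewer than $\kappa^2/\lambda\le m/\ell$ centers. The costs were computed in Section 4.3. □

*Proof of Corollary 1.* We use Lepski's method. Let $\ell_j=2^j\lceil\sqrt m\rceil$, up to the first value exceeding $m$, and let $\lambda_j=3c_1\kappa^2\ell_j/m$. Let $\widehat f_j$ be the corresponding outputs. Write $\|\cdot\|_j$ for the norm of $\widehat C_{\lambda_j}$, and put $\delta_j^2=2c_2\bar M^2\ell_j/m$. Return $\widehat f_i$ for the least $i$ such that

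$$\|\widehat f_i-\widehat f_j\|_j\le2\delta_j\quad\text{for all }j>i.$$

This adds only logarithmic factors to the cost.

Fix $\eta$ and $o$. Let $j_*$ be the first level with $\ell_{j_*}\ge2c_1(u+o)$, or the last level if there is none. At level $j_*+a$, (12) fails with probability at most $\eta e^{-a-1}$. So with probability at least $1-\eta$ it holds at all levels $j\ge j_*$, and then $\|\widehat f_j-f_{\mathcal H}\|_j\le\delta_j$.

Since $\|\cdot\|_j^2\le(\ell_j/\ell_{j_*})\|\cdot\|^2_{j_*}$, level $j_*$ passes the test. Hence $i\le j_*$ and $\|\widehat f_i-f_{\mathcal H}\|_{j_*}\le3\delta_{j_*}$. The excess risk is at most $18\delta_{j_*}^2$, and $\ell_{j_*}\lesssim\sqrt m+u+o$. □

### 8.4 Lower bounds

*Proof of Theorem 2.* All inputs will be integers, where the features $\phi_j$ are orthonormal. In each construction $f_{\mathcal H}$ is the regression function.

(a) We force each of the three terms separately. The input marginal is fixed within each construction, so unlabeled points carry no information about the target.

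First, let $x$ be uniform on $p=\lceil\sqrt m\rceil$ sites. At each site let $y\in\{\pm1\}$ have mean $\pm a$, where $a=1/(4\sqrt p)$ and the signs are uniformly random. Sample laws that differ in one sign have Kullback–Leibler divergence

$$\frac mp\,a\log\frac{1+a}{1-a}\le\frac16.$$

By Pinsker's inequality, each sign is estimated incorrectly with probability greater than $1/3$. So at least one ninth of the signs are wrong with probability greater than $1/4$. The excess risk is then at least $a^2/9=1/(144p)$.

For the other two terms, let $x=1$ with probability $\pi\le1/2$, and $x=2$ otherwise. Let $y=\pm\mathbf 1\{x=1\}$, with one unknown sign. A wrong sign costs at least $\pi$.

Take $\pi=\min\{\frac12,\frac1{2m}\log\frac1{4\eta}\}$. No labeled point equals $1$ with probability $(1-\pi)^m\ge4\eta$. For one of the two signs, the estimator therefore errs with probability at least $2\eta$.

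Finally, take $\pi=\min\{\frac12,\frac o{2m}\}$. With probability at least $1/2$, at most $o$ labeled points equal $1$, and the adversary sets their labels to zero. For one of the two signs, the estimator errs with probability at least $1/4$.

(b) Let $x$ be uniform on $2s$ sites and let $y=1/\sqrt{2s}$. An expansion over $s$ sample points vanishes on at least half of the sites, so its excess risk is at least $1/(4s)$.

(c) Let $x$ be uniform on $p=\lfloor1/(2\epsilon)\rfloor\ge2$ sites. Given the inputs, let $\pi_j$ be the probability that a center falls on site $j$. Convexity gives

$$\frac1p\sum_j(1-\pi_j)^s\ge(1-1/p)^s\ge e^{-8\epsilon s}.$$

So some fixed site $j$ is missed with probability at least $e^{-8\epsilon s}$. For uniform sampling without replacement, this probability is exactly $(1-1/p)^s$. Take $y=\mathbf 1\{x=j\}$. Missing site $j$ forces excess risk at least $1/p>\epsilon$, so $e^{-8\epsilon s}\le\eta$. □
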